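# The Price of Equal Treatment in Trading Private Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A broker who buys private data may be asked both to minimize the sellers' total privacy loss and to give every seller the same loss. We study how much the second demand increases the total. We work with pure differential privacy, allow all algorithms, and require the same accuracy guarantee to hold on every database. The two demands conflict even for a sum: in a range of low accuracy, every minimizer places the whole loss on one seller. Nevertheless, for every symmetric real-valued query under mean squared error, equal treatment multiplies the total loss by at most 3, and no constant below 2 suffices. The algorithm behind this bound averages means and standard deviations in the hyperbolic plane. We then consider all convex accuracy requirements that ignore the order of the records. When the data domain has more values than there are sellers, we give an exact formula for the least common privacy level that can replace a given list of individual levels. For smaller domains we determine this level up to absolute constants. With $n$ sellers and $q$ data values, the worst-case price over these requirements is $\Theta(\min\{q,n\})$. For binary data it is exactly $n/\lceil n/2\rceil$.

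**INDEX TERMS** Contract Design, Differential Privacy, Equal Treatment, Heterogeneous Privacy

## I. INTRODUCTION

In a market for private data, a buyer pays for an accurate answer to a query, and each seller is compensated for a loss of privacy. A regulator may care about both the total loss and its division among the sellers. Khalili, Zhang and Liu [1] express these concerns in their Principle 1, which asks for the least total loss and for equal individual losses. For their biased Laplace algorithm and the sum query, the two demands agree, because accuracy and total loss depend only on the noise scale and the sum of the sellers' weights.

In this paper, we ask whether the demands still agree when the broker may use any algorithm. If a query concerns one particular seller, equal treatment is plainly wasteful, so we consider symmetric problems, in which the order of the records is irrelevant. The *price of equal treatment* is the least total loss with equal individual losses, divided by the least total loss without this restriction. Accuracy is held fixed.

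One might expect a price of 1, since the broker can assign the sellers to their roles at random. However, differential privacy bounds likelihood ratios, and a small chance of a very exposed role can dominate such a ratio. The price turns out to depend on the kind of answer requested and on the size of the data domain. Our contributions are as follows.

- For the sum of $n$ numbers in $[0,1]$ with mean squared error $K\in[n^3/(4n+4),\,n^2/4)$, the total loss is minimized only by placing all of it on one seller.
- For every symmetric real-valued query under mean squared error, the price is at most 3, and it can approach 2. For symmetric queries with values in $\mathbb R^m$ it is at most $m+2$, and no bound independent of both $m$ and $n$ exists.
- For general convex symmetric requirements, we find the least common level that can replace a list $(\epsilon_1,\dots,\epsilon_n)$. The answer is exact for more than $n$ data values and tight up to absolute constants otherwise. For binary data we find the worst-case price exactly.

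Section II reviews related work, and Section III gives the model and treats the sum. Section IV covers real-valued queries, and Section V covers general requirements. Sections VI and VII discuss payments and examples. Section VIII treats multi-dimensional queries, and Section IX concludes. Deferred proofs are in Section X.

## II. RELATED WORK

Ghosh and Roth [2] initiated the study of buying differential privacy. Dandekar et al. [3] and Khalili et al. [1] use biased Laplace estimators to assign different losses to different sellers. Cummings and Durfee [4] obtain individual guarantees for general functions by preprocessing their sensitivities. With Laplace noise of a fixed scale, averaging the underlying functions averages the privacy bounds. Our question concerns arbitrary algorithms, for which this argument is unavailable.

The closest comparison of equal and unequal budgets that we know is by Cyffers and Ziani [5]. For estimating a population mean, they compare the best affine estimator, studied in [6], with one that discards some records and uses a single level for the rest. Their budgets are given, and they bound the increase in error. We fix the error, allow the budget to be redistributed, and optimize over all algorithms.

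Theorem 4 below extends the pure-privacy bound for subsampling without replacement [7] to arbitrary lists of levels, and shows that it cannot be improved by any other conversion on large domains. Unlike amplification by shuffling [8], it does not assume that the algorithm consists of local randomizers.

Several of our tools are borrowed. Heavy-tailed noise with a data-dependent scale comes from smooth sensitivity [9], where Student's $t$ noise has also been used [10]. The facts about hyperbolic space and barycenters are standard [11], [12]. Selection weights proportional to $e^{\theta t}-1$ appear in private partition selection [13].

## III. PRELIMINARIES

### A. PRIVACY, ACCURACY AND PRICE

There are $n\ge2$ sellers. Seller $i$ holds $d_i\in X$, where $|X|\ge 2$, and $D=(d_1,\dots,d_n)$. Two databases are $i$-neighbors if they differ only in position $i$. A *profile* is a vector $\boldsymbol\epsilon\in[0,\infty)^n$, and we write
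$$\Gamma=\sum_i\epsilon_i,\qquad \bar\epsilon=\frac\Gamma n,\qquad T=\sum_i(e^{\epsilon_i}-1).$$

**Definition 1 (Privacy):** A function $f:X^n\to[0,\infty)$ is $\boldsymbol\epsilon$-*stable* if $f(D')\le e^{\epsilon_i}f(D)$ for all $i$ and all $i$-neighbors $D,D'$. An algorithm $A$ is $\boldsymbol\epsilon$-*private* if $D\mapsto\Pr\{A(D)\in S\}$ is $\boldsymbol\epsilon$-stable for every event $S$. It has *level* $\lambda$ if it is $(\lambda,\dots,\lambda)$-private.

Expectations of nonnegative functions of $A(D)$ obey the same inequalities. Changing the positions in a set $I$ multiplies a stable function by at most $\exp(\sum_{i\in I}\epsilon_i)$. In particular, a stable function is bounded, and is either zero everywhere or positive everywhere.

**Definition 2 (Accuracy):** An algorithm $A$ is $K$-*accurate* for $Q:X^n\to\mathbb R^m$ if $E\|A(D)-Q(D)\|_2^2\le K$ for all $D$.

**Definition 3 (Symmetric requirement):** A *symmetric requirement* assigns to each $D$ a convex set $\mathcal C_D$ of output distributions that is unchanged when $D$ is reordered. An algorithm meets it if the law of $A(D)$ lies in $\mathcal C_D$ for all $D$.

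For a symmetric query, examples include $K$-accuracy, high-probability error bounds and unbiasedness.

**Definition 4 (Price):** Let $L$ be the infimum of $\Gamma$ over the profiles at which a requirement can be met. Let $L^{=}$ be the infimum of $n\lambda$ over the levels at which it can be met. If $0<L<\infty$, the *price of equal treatment* is $L^=/L$.

The price lies in $[1,n]$, since an $\boldsymbol\epsilon$-private algorithm has level $\Gamma$.

### B. THE SUM QUERY

**Theorem 1 (The two demands conflict):** Let $X=[0,1]$, $Q(D)=\sum_i d_i$, $0<K<n^2/4$ and $\rho=\sqrt{1-4K/n^2}$. Every $K$-accurate $\boldsymbol\epsilon$-private algorithm satisfies
$$\Gamma\ge\ln\frac{1+\rho}{1-\rho}.$$
Equality requires that exactly one $\epsilon_i$ be nonzero. Equality is attained if $K\ge n^3/(4n+4)$.

*Proof.* See Appendix. ■

The inequality follows from a standard two-point argument and sharpens the bound on total loss in [1, Theorem 1]. The equality case shows that, in the stated range of $K$, no algorithm both minimizes the total loss over all profiles and treats the sellers equally.

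## IV. AN ALGORITHM THAT AVERAGES PRIVACY LOSSES

Mean squared error depends only on the mean and variance of the output. We therefore represent an algorithm by these two quantities, average the representations, and add fresh noise. The average must respect both accuracy and privacy, and the hyperbolic barycenter does so.

Let $\mathbb H=\{(g,s):g\in\mathbb R^m,\ s>0\}$ carry the hyperbolic metric $(\|dg\|^2+ds^2)/s^2$, with distance $d_{\mathbb H}$. For $z=(g,s)$ and $y\in\mathbb R^m$, put
$$M_z(y)=s^2+\|g-y\|^2,\qquad P_z(y)=\frac{s}{M_z(y)}.$$
We use three standard facts.

- **(H1)** $d_{\mathbb H}(z,z')=\sup_y\ln\big(P_z(y)/P_{z'}(y)\big)$. Letting $\|y\|\to\infty$ gives $s/s'\le e^{d_{\mathbb H}(z,z')}$.
- **(H2)** Each set $\{z:M_z(y)\le K\}$ is closed and geodesically convex.
- **(H3)** For probability weights $w_j$, the function $\sum_jw_jd_{\mathbb H}(\cdot,z_j)^2$ has a unique minimizer, the *barycenter*. It lies in every closed convex set containing the $z_j$. The barycenters of $(z_j)$ and $(z'_j)$ are at distance at most $\sum_jw_jd_{\mathbb H}(z_j,z_j')$.

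For (H1), the map $z\mapsto-\ln P_z(y)$ is a Busemann function: it is 1-Lipschitz and decreases at unit rate along geodesics ending at $y$. Equality comes from the endpoint, possibly infinite, of the ray from $z'$ through $z$. The sets in (H2) are hyperbolic half-spaces. See [11] for both facts, and [12, Sections 4 and 6] for (H3).

**Theorem 2 (Averaging profiles):** Let $Q:X^n\to\mathbb R^m$ be any query. For $j=1,\dots,J$, let $A_j$ be $K$-accurate and $\boldsymbol\epsilon^{(j)}$-private. For any probability weights $w_j$, there is a $K$-accurate algorithm with profile
$$(m+2)\sum_jw_j\boldsymbol\epsilon^{(j)}.$$

*Proof.* Let $g_j(D)=E[A_j(D)]$ and $s_j(D)^2=E\|A_j(D)-g_j(D)\|^2$. If some $s_j(D)$ is zero, privacy forces $A_j$ to return the same constant on every database, and $A_j$ proves the claim. Otherwise $z_j(D)=(g_j(D),s_j(D))$ lies in $\mathbb H$, and
$$M_{z_j(D)}(y)=E\|A_j(D)-y\|^2. \tag{1}$$

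Let $z(D)=(g,s)$ be the barycenter of the $z_j(D)$. The new algorithm is
$$B(D)=g+sN,$$
where $N$ has density $c_m(1+\|x\|^2)^{-(m+1)}$ on $\mathbb R^m$.

*Accuracy.* The substitution $r\mapsto1/r$ gives
$$\int_0^\infty\frac{r^{m+1}\,dr}{(1+r^2)^{m+1}}=\int_0^\infty\frac{r^{m-1}\,dr}{(1+r^2)^{m+1}}.$$
Hence $E\|N\|^2=1$, and $E[N]=0$ by symmetry. The error of $B(D)$ is therefore $M_{z(D)}(Q(D))$. By (1), every $z_j(D)$ lies in $\{z:M_z(Q(D))\le K\}$. By (H2) and (H3), so does $z(D)$.

*Privacy.* Let $D,D'$ be $i$-neighbors, and put $u=z_j(D)$ and $u'=z_j(D')$. Apply (H1) in both directions and add. The ratios of standard deviations cancel, so (1) gives
$$2d_{\mathbb H}(u,u')=\sup_y\ln\frac{M_{u'}(y)}{M_u(y)}+\sup_y\ln\frac{M_u(y)}{M_{u'}(y)}\le2\epsilon_i^{(j)}.$$
By (H3), $d_{\mathbb H}(z(D),z(D'))\le\delta_i:=\sum_jw_j\epsilon_i^{(j)}$. The density of $B(D)$ at $y$ is
$$\frac{c_m\,s^{m+2}}{(s^2+\|y-g\|^2)^{m+1}}=c_m\,s\,P_{z(D)}(y)^{m+1}.$$
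By (H1), it changes by a factor of at most $e^{(m+2)\delta_i}$ when $D$ is replaced by $D'$. ■

Thus, for any real-valued query, the set of feasible profiles is convex up to a factor of 3. The construction uses the exact moments of the $A_j$, and we make no claim about its running time.

**Theorem 3 (Real-valued queries):** Let $Q:X^n\to\mathbb R$ be symmetric. If some $K$-accurate algorithm is $\boldsymbol\epsilon$-private, then some $K$-accurate algorithm has level $3\bar\epsilon$. The price is therefore at most 3. Conversely, for $X=\{0,1\}$ and for $X=[0,1]$, there are symmetric real-valued queries whose price at $K=1$ is at least $2-O(\ln\ln n/\ln n)$.

*Proof.* For the upper bound, apply Theorem 2 with equal weights to the $n$ algorithms obtained by cyclically shifting the input of the given algorithm. Each is $K$-accurate, and their profiles average to $(\bar\epsilon,\dots,\bar\epsilon)$. The lower bound is proved in the Appendix. ■

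## V. GENERAL ACCURACY REQUIREMENTS

Let $\lambda_X(\boldsymbol\epsilon)$ be the infimum of the $\lambda$ such that every symmetric requirement met by an $\boldsymbol\epsilon$-private algorithm can also be met at level $\lambda$. By the definitions, the supremum of the price over symmetric requirements is $\sup_{\boldsymbol\epsilon\ne0}\lambda_X(\boldsymbol\epsilon)/\bar\epsilon$.

Think of position $i$ as a seat with exposure $\epsilon_i$. A *seating rule* assigns to each multiset $h$ of $n$ records a random ordering $\sigma(h)$. Two multisets are neighbors if they differ in one record. The rule has *level $\lambda$ for $f$* if
$$F(h):=E[f(\sigma(h))]$$
satisfies $F(h')\le e^\lambda F(h)$ for all neighbors $h,h'$.

**Lemma 1:**

(a) If one seating rule has level $\lambda$ for all $\boldsymbol\epsilon$-stable functions, then $\lambda_X(\boldsymbol\epsilon)\le\lambda$.

(b) If $\lambda>\lambda_X(\boldsymbol\epsilon)$, then for every finite family of $\boldsymbol\epsilon$-stable functions, some seating rule has level $\lambda$ for all of them.

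*Proof.* See Appendix. ■

All upper bounds in this section come from part (a). The resulting algorithm reorders the records and runs the original algorithm once.

### A. LARGE DATA DOMAINS

**Theorem 4 (The exact common level):** Define
$$\Lambda(\boldsymbol\epsilon)=\max_{S\subseteq\{1,\dots,n\}}\ \frac{\sum_{i\in S}e^{\epsilon_i}+n-|S|}{|S|+\sum_{i\notin S}e^{-\epsilon_i}}. \tag{2}$$
For every $X$, uniformly random seating gives $\lambda_X(\boldsymbol\epsilon)\le\ln\Lambda(\boldsymbol\epsilon)$. If $|X|>n$, then $\lambda_X(\boldsymbol\epsilon)=\ln\Lambda(\boldsymbol\epsilon)$.

*Proof.* See Appendix. ■

If $k$ entries equal $\epsilon$ and the rest vanish, then $\Lambda=1+\frac kn(e^\epsilon-1)$, which is the subsampling bound. In general, the numerator in (2) exceeds the denominator by at most $T$. The denominator is at least $ne^{-\bar\epsilon}$ by Jensen's inequality. Therefore
$$1+\frac Tn\le\Lambda\le1+e^{\bar\epsilon}\,\frac Tn. \tag{3}$$
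Equal treatment is thus nearly free when every $\epsilon_i$ is small, while one very exposed seat can make it expensive.

### B. SMALL DATA DOMAINS

On a small domain, some values must occur many times. The broker can protect the sellers by filling the exposed seats with these common values.

**Theorem 5 (All profiles on a small domain):** Let $|X|=q$ with $2\le q\le n$, and put
$$\Phi=\bar\epsilon+\frac qn\ln\Big(1+\frac Tq\Big).$$
Then $\Phi/3\le\lambda_X(\boldsymbol\epsilon)\le60\,\Phi$. Moreover,
$$\lambda_X(\boldsymbol\epsilon)\ge\frac{\ln(1+T/q)}{\lceil n/q\rceil}. \tag{4}$$

*Proof.* See Appendix. ■

**Theorem 6 (Binary data):** If $|X|=2$, then $\lambda_X(\boldsymbol\epsilon)\le\Gamma/\lceil n/2\rceil$.

*Proof.* See Appendix. ■

**Corollary 1:** Let $|X|=q$. The supremum of the price over symmetric requirements lies between $n/\lceil n/q\rceil$ and $\min\{n,60(q+1)\}$. It equals $n/\lceil n/2\rceil$ if $q=2$. It equals $n$ if $q\ge n$ or $X$ is infinite.

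*Proof.* For the lower bounds, take $\boldsymbol\epsilon=(\Gamma,0,\dots,0)$ and let $\Gamma\to\infty$, using (4) if $q\le n$ and Theorem 4 otherwise. The upper bounds follow from the trivial bound $n$, Theorems 5 and 6, and $\ln(1+T/q)\le\ln(1+T)\le\Gamma$. ■

Together with Theorem 3, this shows that the best constant for symmetric real-valued queries on binary data is exactly 2.

## VI. CONTRACT DESIGN UNDER INFORMATION ASYMMETRY

Suppose that seller $i$ has cost $v_i\,l(\epsilon_i)$, where $v_i\in[0,\bar v]$ is private. When the profile does not depend on reported valuations, the cheapest truthful and individually rational contract pays $\bar v\,l(\epsilon_i)$ to seller $i$, as in [1, Section VI]. Indeed, truthfulness makes a seller's payment independent of that seller's report, and type $\bar v$ must participate. Call this a *posted contract*.

**Corollary 2:** A posted contract with profile $\boldsymbol\epsilon$ can be replaced by one with equal losses and the same accuracy requirement. The total payment grows by a factor of at most:

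- $3^r$, if $l(\epsilon)=\epsilon^r$ with $r\ge1$ and the requirement is $K$-accuracy for a symmetric real-valued query;
- $2^r$, for the same costs, binary data and any symmetric requirement;
- $e^{\bar\epsilon}$, if $l(\epsilon)=e^\epsilon-1$, for any domain and any symmetric requirement.

*Proof.* The first two claims follow from Theorems 3 and 6 and $n\bar\epsilon^{\,r}\le\sum_i\epsilon_i^r$. The third follows from Theorem 4, since $n(\Lambda-1)\le e^{\bar\epsilon}T$ by (3). ■

## VII. NUMERICAL EXAMPLE

Take the sum query with $n=2$ and $K=3/4$. The biased Laplace algorithm of [1] has total loss $\sqrt{8/3}\approx1.63$. By Theorem 1, the optimum is $\ln3\approx1.10$, and it requires one seller to bear the entire loss.

Next take $n=1000$ and $\boldsymbol\epsilon=(10,0,\dots,0)$, so that $\bar\epsilon=0.01$. The common level that can replace this profile is as follows.

| Data domain | Class of requirements | Common level |
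|---|---|---|
| Any | Mean squared error, symmetric real-valued query | at most $0.03$ |
| 2 values | All symmetric | between $0.0186$ and $0.02$ |
| 100 values | All symmetric | at least $0.53$ |
| $[0,1]$ | All symmetric | $\ln\big(1+\frac{e^{10}-1}{1000}\big)\approx3.14$ |

In the first row, the barycenter algorithm improves on the guarantee from uniformly random seating by a factor of more than 100.

## VIII. MULTI-DIMENSIONAL QUERIES

Prices close to $n$ arise already under mean squared error when the answer has many coordinates.

**Theorem 7:** For a symmetric query $Q:X^n\to\mathbb R^m$, the price of equal treatment under $K$-accuracy is at most $\min\{n,m+2\}$. If $m>4n^{5/2}$, there are such a query on $X=\{1,\dots,m\}$ and a value of $K$ with price at least
$$n\Big(1-\frac{\ln(4n^{5/2})}{\ln m}\Big).$$

*Proof.* See Appendix. ■

Taking $m=16n^5$ gives a price of at least $n/2$. Hence a polynomial dependence on $m$ in Theorem 2 is unavoidable.

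## IX. CONCLUSION

Minimizing the total privacy loss and dividing it equally are different goals, even for symmetric problems. Under pure differential privacy, they differ by a factor of at most 3 for symmetric real-valued queries with mean squared error. For general symmetric requirements, the worst-case factor is $\Theta(\min\{q,n\})$.

Three questions remain open. We have not determined the best constant in $[2,3]$ for real-valued queries on non-binary data, or the exact growth of the price with $m$. We also do not know whether the lower bound $n/\lceil n/q\rceil$ is exact for $2<q<n$.

## X. APPENDIX

***Proof.* [Theorem 1]** Put $t_i=2d_i-1$, $\bar t=\frac1n\sum_it_i$ and $Y=2A(D)/n-1$. Accuracy means $E(Y-\bar t)^2\le1-\rho^2$. Let $D_k$ consist of $k$ ones followed by zeros, and let $\nu_k$ be the law of $Y$ on $D_k$.

With respect to $\nu=(\nu_0+\nu_n)/2$, write the densities of $\nu_n$ and $\nu_0$ as $1+\mu$ and $1-\mu$. Privacy gives $|\mu|\le\tanh(\Gamma/2)$. Averaging the errors on $D_0$ and $D_n$ gives
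$$1-\rho^2\ge\int(y^2-2y\mu+1)\,d\nu\ge1-\int\mu^2d\nu\ge1-\tanh^2(\Gamma/2),$$
which is the stated inequality.

Suppose equality holds. Then $|\mu|=\tanh(\Gamma/2)$ almost everywhere. Put $S=\{\mu>0\}$ and $p=\nu_0(S)$, so that $\nu_n(S)=pe^{\Gamma}$ and $\nu_n(S^c)=(1-p)e^{-\Gamma}$. The privacy inequalities along $D_0,\dots,D_n$ must all be tight. With $x_k=\sum_{i\le k}\epsilon_i$, this gives
$$1=\nu_k(S)+\nu_k(S^c)=pe^{x_k}+(1-p)e^{-x_k}.$$
The right side is strictly convex in $x_k$ and equals 1 at $0$ and at $\Gamma$. Hence every $x_k$ is $0$ or $\Gamma$, and exactly one $\epsilon_i$ is nonzero.

For attainment, note that $K\ge n^3/(4n+4)$ means $\rho^2\le1/(n+1)$. Let $Y=\pm\rho$ with probabilities $(1\pm\rho t_1)/2$. This has profile $(\ln\frac{1+\rho}{1-\rho},0,\dots,0)$. It is accurate if
$$2\rho^2(1-t_1\bar t)\le1-\bar t^2.$$
By symmetry assume $\bar t\ge0$. Since $1-t_1\le n(1-\bar t)$, we have $1-t_1\bar t\le(1-\bar t)(1+n\bar t)$. It remains to check $2\rho^2(1+n\bar t)\le1+\bar t$. This inequality is linear in $\bar t$ and holds at $0$ and $1$. ■

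***Proof.* [Theorem 3, lower bound]** Let $\rho=\sqrt{1-1/n}$. Define $Q$ to be $2\rho$ on the all-one database, $-2\rho$ on the all-zero database, and $0$ elsewhere. Returning $\pm1$ with probabilities $(1\pm\rho(2d_1-1))/2$ has error exactly 1 on every database. Thus $L\le\ln\frac{1+\rho}{1-\rho}\le\ln(4n)$.

Now let $Y$ be the output of a 1-accurate algorithm of level $\lambda$. The all-one database has a neighbor with $Q=0$, so $E[Y^2]\le e^\lambda$ on the all-one database. On that database,
$$E(Y-\rho)^2=\tfrac12E[Y^2]+\tfrac12E(Y-2\rho)^2-\rho^2\le\eta:=\frac{e^\lambda-1}2+\frac1n.$$
Likewise $E(Y+\rho)^2\le\eta$ on the all-zero database. Some database is within $\lceil n/2\rceil$ changes of both. Since $(y-\rho)^2+(y+\rho)^2\ge2\rho^2$ for every $y$,
$$\rho^2\le e^{\lambda\lceil n/2\rceil}\eta.$$
If $\lambda\le(2\ln n)/n$, then $\lambda<1$ and $\eta\le(2\ln n+1)/n$. Hence
$$\lambda\lceil n/2\rceil\ge\ln\frac{n-1}{2\ln n+1}.$$
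This also holds if $\lambda>(2\ln n)/n$. Therefore $L^=\ge2\ln n-O(\ln\ln n)$, and the claim follows. ■

***Proof.* [Lemma 1]** (a) Let $A$ be $\boldsymbol\epsilon$-private and meet a symmetric requirement. Given a database with multiset $h$, run $A(\sigma(h))$. This meets the requirement by symmetry and convexity. Taking $f(D)=\Pr\{A(D)\in S\}$ shows that it has level $\lambda$.

(b) Given $f_1,\dots,f_J$, choose $\kappa>0$ with $u:=\kappa\sum_jf_j\le1/2$. Let $A(D)$ return $j$ with probability $\kappa f_j(D)$, and return $0$ otherwise. For $i$-neighbors,
$$u(D')-u(D)\le(1-e^{-\epsilon_i})u(D')\le(e^{\epsilon_i}-1)(1-u(D')).$$
So $1-u$ is stable, and $A$ is $\boldsymbol\epsilon$-private.

Let $\mathcal C_D$ be the convex hull of the laws of $A$ on the reorderings of $D$. Some algorithm $B$ of level $\lambda$ meets this symmetric requirement. Uniformly permuting its input preserves both properties, so we may assume that its law depends only on the multiset $h$. By the definition of $\mathcal C_D$, this is the law of $A(\sigma(h))$ for some random ordering $\sigma(h)$. Then $B$ returns $j$ with probability $\kappa E[f_j(\sigma(h))]$, so $\sigma$ has level $\lambda$ for each $f_j$. ■

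***Proof.* [Theorem 4]** A ratio of positive linear functions on a box is maximized at a vertex. Hence
$$\Lambda=\max\Big\{\frac{\sum_ie^{\epsilon_i}u_i}{\sum_iu_i}\ :\ e^{-\epsilon_i}\le u_i\le1\text{ for all }i\Big\}. \tag{5}$$

*Upper bound.* Let $f$ be positive and stable, and seat neighbors $h,h'$ uniformly. Let $G_i$ and $G'_i$ be the respective expectations of $f$ given that the differing record occupies seat $i$. Then $G_i'\le e^{\epsilon_i}G_i$. Exchanging the occupants of seats $i$ and $k$ also gives $G_i'\le e^{\epsilon_i+\epsilon_k}G_k$ for every $k$.

Scale $f$ so that $\min_ke^{\epsilon_k}G_k=1$, and put $u_i=\min\{G_i,1\}$. Then $e^{-\epsilon_i}\le u_i\le1$ and $G_i'\le e^{\epsilon_i}u_i$. Therefore
$$\frac{F(h')}{F(h)}=\frac{\sum_iG'_i}{\sum_iG_i}\le\frac{\sum_ie^{\epsilon_i}u_i}{\sum_iu_i}\le\Lambda.$$

*Lower bound.* Fix $n+1$ values in $X$ and a maximizer $u$ of (5). For distinct $a,b$ among these values, define
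$$f_{ab}(D)=\prod_{i:\,d_i=a}u_i\ \prod_{i:\,d_i=b}e^{\epsilon_i}u_i.$$
The factor for seat $i$ always lies in $[u_i,e^{\epsilon_i}u_i]$, so $f_{ab}$ is stable. For $\lambda>\lambda_X(\boldsymbol\epsilon)$, take the rule from Lemma 1(b), and let $F_{ab}$ denote the resulting expectations.

Let $h_a$ contain each of the chosen values once, except for $a$. Then $h_a$ and $h_b$ are neighbors, so $F_{ab}(h_a)\le e^\lambda F_{ab}(h_b)$. In any ordering of $h_a$, the values $b\neq a$ occupy each seat exactly once. Consequently,
$$\sum_{b\ne a}F_{ab}(h_a)=\sum_ie^{\epsilon_i}u_i,\qquad\sum_{a\ne b}F_{ab}(h_b)=\sum_iu_i.$$
Summing the inequality over all ordered pairs gives $\Lambda\le e^\lambda$. ■

***Proof.* [Theorem 5]** *Lower bound.* The functions $f_a(D)=\exp(\sum_{i:d_i=a}\epsilon_i)$, for $a\in X$, are stable and satisfy $\sum_af_a\ge q+T$. For $\lambda>\lambda_X(\boldsymbol\epsilon)$, take the rule from Lemma 1(b).

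Choose $h$ in which every value occurs at most $\lceil n/q\rceil$ times. Some $a$ has $F_a(h)\ge1+T/q$. Replacing all copies of $a$ by another value makes $F_a$ equal to 1, which proves (4). Comparing the multiset of $n$ copies of $a$ with one containing no $a$ gives $n\lambda\ge\Gamma$. Since $\lceil n/q\rceil\le2n/q$, these two bounds give $\Phi\le3\lambda$.

*Upper bound.* Theorem 4 and (3) give $\lambda_X(\boldsymbol\epsilon)\le\bar\epsilon+\ln(1+T/n)$. If $n<6q$, this is at most $6\Phi$. If $T\le q$, it is at most $2\Phi$, because $x\le2\ln(1+x)$ on $[0,1]$. We therefore assume $n\ge6q$ and $T>q$.

*Step 1: the rule.* Order the seats so that $\epsilon_1\ge\dots\ge\epsilon_n$, and put
$$s=\Big\lfloor\frac n{6q}\Big\rfloor\ge\frac n{12q},\qquad\beta=\frac\Gamma{sq},\qquad R=1+\frac1q\sum_{j=1}^qe^{\epsilon_j+2\Gamma/q}.$$
For $j=1,\dots,q$, let *column* $j$ consist of seats $j,j+q,\dots,j+(s-1)q$. Its total exposure is at most $\epsilon_j+\Gamma/q$, because each seat after the first has exposure at most the average of the preceding group of $q$ seats. Every seat outside the columns has exposure at most $\beta$.

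Divide the copies of each value into blocks of size $2s$. Precisely, if $a$ occurs $h(a)$ times, then *block* $(a,k)$, for $1\le k\le n$, has fill
$$t=\min\{2s,\ (h(a)-2s(k-1))_+\}$$
and weight
$$w_{(a,k)}=\frac{R^{(t-s)_+/s}-1}{R-1}.$$
At least $n/(2s)-q\ge2q$ blocks are full, and these have weight 1.

Choose an injection $\phi$ from columns to blocks with probability proportional to $\prod_jw_{\phi(j)}$. Fill column $j$ with $s$ records from block $\phi(j)$. This is possible because blocks of positive weight have fill greater than $s$. Seat the remaining records uniformly in the remaining seats.

*Step 2: two comparisons.* Fix a positive stable $f$. Let $G_h(\phi)$ be its expectation given $\phi$, defined whenever all blocks used by $\phi$ have fill at least $s$. If $h,h'$ are neighbors and both sides are defined, the remaining records differ in one element, so
$$G_{h'}(\phi)\le e^\beta G_h(\phi). \tag{6}$$
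If $\phi,\psi$ differ only at column $j$, the remaining records differ in at most $s$ elements, so
$$G_h(\phi)\le e^{\epsilon_j+\Gamma/q+s\beta}G_h(\psi)=e^{\epsilon_j+2\Gamma/q}G_h(\psi). \tag{7}$$

*Step 3: changing the weights.* Fix neighbors $h,h'$ with weights $w,w'$. Passing from $h$ to $h'$ raises the fill of one block $c$ by one and lowers that of another by one. Keep only blocks with positive weight under $h$ or $h'$. Each has fill at least $s$ under both. Summing over injections into these blocks, define
$$U(x)=\sum_\phi G_h(\phi)\prod_jx_{\phi(j)},\qquad Z(x)=\sum_\phi\prod_jx_{\phi(j)}.$$

We claim that $U(w')\le R^{1/s}U(w)$. If $c$ was not kept, this follows from $w'\le w$. Otherwise write $U(w)=U_0+w_cU_1$, where $U_0$ collects the injections that avoid $c$. By monotonicity, $U(w')\le U_0+w'_cU_1$.

An injection with $\phi(j)=c$ leaves at least $q$ full blocks of $h$ unused. Replace $c$ by each of $q$ such blocks and average (7). For fixed $j$, each injection avoiding $c$ arises at most once in this way. Summing over $j$ gives $U_1\le(R-1)U_0$. Since $w'_c\ge w_c$,
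$$\frac{U(w')}{U(w)}\le\frac{1+(R-1)w_c'}{1+(R-1)w_c}\le R^{1/s}.$$
The same argument with $f\equiv1$ and with $h,h'$ exchanged gives $Z(w)\le R^{1/s}Z(w')$. By (6),
$$F(h')\le e^\beta\frac{U(w')}{Z(w')}\le e^\beta R^{2/s}F(h).$$

*Step 4: the level.* Since $T>q$,
$$R\le2e^{2\Gamma/q}(1+T/q)\le e^{2\Gamma/q}(1+T/q)^2.$$
The rule therefore has level at most
$$\beta+\frac2s\ln R\le\frac{5\Gamma}{sq}+\frac4s\ln\Big(1+\frac Tq\Big)\le60\,\Phi.$$
Lemma 1(a) completes the proof. ■

***Proof.* [Theorem 6]** Let $X=\{0,1\}$, and order the seats so that $\epsilon_1\le\dots\le\epsilon_n$. Put $r_k=\lceil k/2\rceil$, $\beta_1=\epsilon_1$ and
$$\beta_k=\beta_{k-1}+\frac{\epsilon_k-\beta_{k-1}}{r_k}.$$
By induction, $0\le\beta_k\le\epsilon_k$. Also $r_k\beta_k\le r_{k-1}\beta_{k-1}+\epsilon_k$, so $r_n\beta_n\le\Gamma$. By Lemma 1(a), it suffices to construct, for each $k$, a rule on the first $k$ seats with level $\beta_k$ for all stable functions. The case $k=1$ is immediate.

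For $k\ge2$, write $r=r_k$, $\beta=\beta_{k-1}$ and $\theta=(\epsilon_k-\beta)/r$. If $\theta=0$, uniform seating works. Otherwise put $\gamma=1/(e^{r\theta}-1)$ and define
$$p_t=\min\{\tfrac12,\ \gamma(e^{\theta t}-1)\}\quad(0\le t\le k/2),\qquad p_{k-t}=1-p_t.$$
This sequence is nondecreasing, with $p_0=0$ and $p_k=1$. We check that
$$p_{t+1}-p_t\le(e^\theta-1)(p_t+\gamma)\qquad(0\le t<k). \tag{8}$$
For $t\le r-2$, this follows from the definition. For $t=r-1$, either $p_t=p_{t+1}=1/2$ or $e^\theta(p_t+\gamma)=1+\gamma$, and both cases give (8). For $t\ge r$, the increment equals the one at $k-t-1\le r-1$, and $p_{k-t-1}\le p_t$.

Given $t$ ones, place a one in seat $k$ with probability $p_t$, and a zero otherwise. Use the previous rule on the other seats.

Fix a positive stable $f$. Let $G_b(t)$ be its expectation with $b$ in seat $k$ and $t$ ones elsewhere. Omitting terms with coefficient zero,
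$$F(t)=p_tG_1(t-1)+(1-p_t)G_0(t).$$
Fix $t<k$, scale $f$ so that $G_0(t)=1$, and put $u=e^{-\beta}G_1(t)$. Then $u\le e^{\epsilon_k-\beta}=1+1/\gamma$. The induction hypothesis gives
$$F(t)\ge1+p_t(u-1),\qquad F(t+1)\le e^\beta\big(1+p_{t+1}(u-1)\big).$$
The ratio of the second bound to the first is nondecreasing in $u$. Hence, by (8),
$$\frac{F(t+1)}{F(t)}\le e^\beta\,\frac{\gamma+p_{t+1}}{\gamma+p_t}\le e^{\beta+\theta}=e^{\beta_k}.$$
Exchanging zeros and ones bounds the reverse ratio. ■

***Proof.* [Theorem 7]** The bound $m+2$ follows from Theorem 2 applied to cyclic shifts, as in Theorem 3.

For the lower bound, let $V(D)$ be the set of values present in $D$. Define the unit vector $Q(D)=\mathbf 1_{V(D)}/\sqrt{|V(D)|}$, and let $K=1-1/(4n)$.

Choose $a=d_1$ with probability $m/(2m-1)$, and each other value with probability $1/(2m-1)$. Return $\mathbf 1_{\{a\}}/(2\sqrt n)$. This algorithm has profile $(\ln m,0,\dots,0)$. Its inner product with $Q(D)$ is nonnegative, and is at least $1/(2n)$ with probability at least $1/2$. Its error is thus at most $1-\frac1{2n}+\frac1{4n}=K$, so $L\le\ln m$.

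Now let $Y$ be the output of a $K$-accurate algorithm of level $\lambda$, and draw the $d_i$ independently and uniformly. Bayes' rule gives $\Pr\{d_i=a\mid Y\}\le e^\lambda/m$. The vector $u=E[Q(D)\mid Y]$ therefore satisfies $0\le u_a\le ne^\lambda/m$ and $\sum_au_a\le\sqrt n$. Since the conditional mean minimizes squared error,
$$K\ge1-E\|u\|^2\ge1-\frac{n^{3/2}e^\lambda}m.$$
Hence $\lambda\ge\ln m-\ln(4n^{5/2})$, which gives the stated price. ■

## REFERENCES

[1] M. M. Khalili, X. Zhang, and M. Liu, "Designing contracts for trading private and heterogeneous data using a biased differentially private algorithm," *IEEE Access*, 2021.

[2] A. Ghosh and A. Roth, "Selling privacy at auction," in *ACM Conference on Electronic Commerce*, 2011, pp. 199–208.

[3] P. Dandekar, N. Fawaz, and S. Ioannidis, "Privacy auctions for recommender systems," *ACM Transactions on Economics and Computation*, 2014.

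[4] R. Cummings and D. Durfee, "Individual sensitivity preprocessing for data privacy," in *ACM-SIAM Symposium on Discrete Algorithms*, 2020, pp. 528–547.

[5] E. Cyffers and J. Ziani, "Limits of personalizing differential privacy budgets," arXiv:2605.13503, 2026.

[6] S. Chaudhuri, K. Miagkov, and T. A. Courtade, "Mean estimation under heterogeneous privacy demands," *IEEE Transactions on Information Theory*, vol. 71, no. 2, pp. 1362–1375, 2025.

[7] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Advances in Neural Information Processing Systems*, 2018.

[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[9] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *ACM Symposium on Theory of Computing*, 2007.

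[10] M. Bun and T. Steinke, "Average-case averages: Private algorithms for smooth sensitivity and mean estimation," in *Advances in Neural Information Processing Systems*, 2019.

[11] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[12] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemporary Mathematics*, vol. 338, pp. 357–390, 2003.

[13] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *Proceedings on Privacy Enhancing Technologies*, 2022.
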